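# Upper Lipschitz and Hölder Estimates for Second-Order Dominance Constraints with Mixed-Integer Linear Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We quantify the closedness of the constraint set mapping of stochastic programs with second-order dominance constraints and mixed-integer linear recourse. We assume a rational recourse matrix, a dual feasible second-stage relaxation, a bounded first-stage set, and a right-hand side affine in the random data. No constraint qualification is imposed. For benchmarks bounded below there is a dichotomy. At a finitely supported data distribution the mapping is upper Lipschitz in the Prokhorov metric. At every other distribution with finite mean there is a model in which suitable benchmarks make convergence arbitrarily slow. For compactly supported, piecewise analytic data and benchmarks we obtain upper Hölder estimates. For piecewise polynomial distributions of order $d\ge1$ and $m$ first-stage variables, the best exponent valid in all models is $(d+1)^{-\Theta(m)}$. Mixed-integer linear outer approximations and examples on sharpness complete the paper.

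**Key Words.** Stochastic integer programming, stochastic dominance, quantitative stability, error bounds.

**AMS subject classifications.** 90C15, 90C11, 90C31, 60E15.

## 1 Introduction

Dominance constraints, brought into stochastic programming in [7], specify tolerable risk by a benchmark random variable $a$. With small outcomes preferred, $\xi$ dominates $a$ to second order, written $\xi\succeq_2a$, if
$$\mathbb E[\xi-\eta]_+\le \mathbb E[a-\eta]_+\qquad\forall\eta\in\mathbb R,$$
where $[t]_+:=\max\{t,0\}$. See [17] for the theory of this order.

Our random variables are the total costs of the two-stage program
$$\min\{c^\top x+q^\top y:\ Tx+Wy=h+Hz(\omega),\ x\in X,\ y\in Y\},\qquad Y:=\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}.$$
Here $x$ is fixed before $z(\omega)\in\mathbb R^s$ is known and $y$ afterwards. The nonempty set $X\subseteq\mathbb R^m$ is given by finitely many linear inequalities and possibly integer requirements. With $\inf\emptyset=+\infty$, put
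$$\Phi(t):=\inf\{q^\top y:Wy=t,\ y\in Y\},\qquad f(x,z):=c^\top x+\Phi(h+Hz-Tx).$$
We consider the problem
$$\min\{g(x):\ f(x,z(\omega))\succeq_2a(\omega),\ x\in X\}\tag{1}$$
and denote its feasible set by $C(\mu,\nu)$, where $\mu$ and $\nu$ are the distributions of $z$ and $a$.

This model, with $h=0$ and $H=I$, is due to Gollmer, Gotzes and Schultz [9]; its first-order counterpart is treated in [10]. The main structural result of [9] is that $\mu\mapsto C(\mu,\nu)$ is closed under weak convergence, given a rational recourse matrix, complete and sufficiently expensive recourse, and finite first moments. It does not say how far a perturbed feasible point can be from $C(\mu,\nu)$.

Quantitative results for dominance constraints have rested on regularity assumptions. Slater-type conditions are used in [6, 14] and, for continuous recourse, in [1]. For first-order dominance, metric regularity is the tool in [2, 5]. The analysis of relaxed stochastic programs in [20] admits discontinuous integrands, and gives rates for chance constraints under metric subregularity. In (1), however, $f$ is nonconvex and discontinuous. Moreover, the slack in the dominance inequality vanishes as $\eta\to\infty$. We are not aware of a previous rate for the feasible set of (1) with integer recourse.

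Let $e(\varepsilon)$ be the largest distance to $C(\mu,\nu)$ of a point that becomes feasible under a perturbation of size $\varepsilon$. Data perturbations are measured in the Prokhorov metric, which metrizes the convergence used in [9], and the benchmark may vary too. For bounded $X$, closedness amounts to $e(\varepsilon)\to0$. For bounded $X$, rational $W$ and a dual feasible second-stage relaxation, we prove the following.

- If $\mu$ has finite support, then $e(\varepsilon)=O(\varepsilon)$ for every integrable benchmark that is bounded below. For each other integrable benchmark we determine the sharp rate (Proposition 2.4, Section 4.1).
- If $\mu$ has infinite support and finite mean, then no rate holds for all models and all benchmarks bounded below (Proposition 2.5).
- If $\mu$ and $\nu$ are compactly supported and piecewise analytic, then $e(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma>0$. If both are piecewise polynomial of order $d\ge 1$, the best exponent valid in all models lies between $(6d+6)^{-(3m+1)}$ and $(d+1)^{-m}$ (Proposition 2.9, Section 4.2).

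Complete recourse is not needed, and the perturbed data distributions are arbitrary. Unlike estimates available under a Slater condition, ours are one-sided. This cannot be avoided, since small perturbations may empty the feasible set.

Section 2 contains the stability results. Section 3 applies them to discretization, and Section 4 examines their sharpness.

## 2 Structural Properties

A *model* is a collection $(c,q,T,W,h,H,X)$ satisfying

(A1) (rationality and dual feasibility) $W$ is rational and $\{u:W^\top u\le q\}\neq\emptyset$,

(A2) (bounded first stage) $X$ is bounded.

Let $\mathcal P(\mathbb R^s)$ denote the Borel probability measures on $\mathbb R^s$, and $\mathcal P_1(\mathbb R^s)$ those with finite first moment. Benchmark distributions always belong to $\mathcal P_1(\mathbb R)$. With $A_\nu(\eta):=\int[a-\eta]_+\,\nu(da)$ we have
$$C(\mu,\nu)=\Big\{x\in X:\ \int[f(x,z)-\eta]_+\,\mu(dz)\le A_\nu(\eta)\quad\forall\eta\in\mathbb R\Big\}.\tag{2}$$

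We use the maximum norm and write $\rho$ for the Prokhorov metric. By Strassen's theorem ([8], Section 11.6), $\rho(\mu,\mu')\le\varepsilon$ holds iff there are random vectors $z,z'$ with distributions $\mu,\mu'$ and $\mathbb P[\|z-z'\|>\varepsilon]\le\varepsilon$. Benchmarks are compared by
$$\sigma(\nu',\nu):=\sup_\eta\,\big(A_{\nu'}(\eta)-A_\nu(\eta)\big),$$
which is at most their Wasserstein distance $\mathcal W_1(\nu',\nu)$. For fixed $\mu,\nu$ define
$$C^\varepsilon:=\bigcup\{C(\mu',\nu'):\ \rho(\mu,\mu')\le\varepsilon,\ \sigma(\nu',\nu)\le\varepsilon\},\qquad e(\varepsilon):=\sup_{x\in C^\varepsilon}\operatorname{dist}(x,C(\mu,\nu)),$$
with $\sup\emptyset:=0$ and $\operatorname{dist}(x,\emptyset):=\infty$. The symbol $O(\cdot)$ refers to $\varepsilon\downarrow0$, with constants depending on the model, $\mu$ and $\nu$.

We work with the lower envelopes
$$f_\varepsilon(x,z):=\inf_{\|u\|\le\varepsilon}f(x,z+u),\qquad\varepsilon\ge0.$$
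Related envelopes appear in [20]. The first lemma is classical in substance, cf. [16].

**Lemma 2.1** *Assume (A1). For $(x,\varepsilon,z)$ in a bounded set, the infimum over $(u,y)$ defining $f_\varepsilon(x,z)$ can be restricted to a fixed bounded set of $y$, and it is attained when finite. On such a set, $(x,\varepsilon,z)\mapsto f_\varepsilon(x,z)$ is a minimum of finitely many polyhedral convex functions with values in $\mathbb R\cup\{+\infty\}$. In particular, it is lower semicontinuous.*

**Proof:** The cone $\{y\ge0:Wy=0\}$ has finitely many integer generators $y^i$, and dual feasibility gives $q^\top y^i\ge0$. Any $y\in Y$ with $Wy=t$ can be written as $\bar y+\sum_i\lambda_iy^i$, where $\lambda_i\ge0$ and $\bar y$ is a convex combination of basic feasible solutions. Thus $\|\bar y\|\le\kappa\|t\|$, with $\kappa$ depending only on $W$.

The vector $y-\sum_i\lfloor\lambda_i\rfloor y^i$ lies in $Y$, solves the same equations, and costs no more. Its norm is at most $\kappa\|t\|+\sum_i\|y^i\|$. So only finitely many integer parts of $y$ matter. Each leaves a linear program over a bounded set whose right-hand side is affine in $(x,\varepsilon,z)$. $\square$

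**Lemma 2.2** *Assume (A1) and let $x\in C^\varepsilon$. Then, for all real $\eta\le M$,*
$$\int\big[\min\{f_\varepsilon(x,z),M\}-\eta\big]_+\,\mu(dz)\le A_\nu(\eta)+\varepsilon(1+M-\eta).\tag{3}$$

**Proof:** Let $x\in C(\mu',\nu')$ with $\mu',\nu'$ as in the definition of $C^\varepsilon$, and couple $z,z'$ by Strassen's theorem. If $\|z-z'\|\le\varepsilon$, the integrand is at most $[f(x,z')-\eta]_+$. Otherwise it is at most $M-\eta$. Hence the integral is at most $A_{\nu'}(\eta)+\varepsilon(M-\eta)$, and $A_{\nu'}\le A_\nu+\varepsilon$. $\square$

This already recovers the closedness theorem of [9], without complete recourse or moments of $\mu$.

**Proposition 2.3** *Assume (A1) and let $\mu\in\mathcal P(\mathbb R^s)$. If $\varepsilon_n\to0$, $x_n\in C^{\varepsilon_n}$ and $x_n\to x$, then $x\in C(\mu,\nu)$. Under (A2), in addition, $e(\varepsilon)\to0$.*

**Proof:** We have $x\in X$. Lemma 2.1, Fatou's lemma and (3) give $\int[\min\{f(x,z),M\}-\eta]_+\,\mu(dz)\le A_\nu(\eta)$. Let $M\to\infty$ and use monotone convergence. The second assertion follows from compactness of $X$. $\square$

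We turn to rates. Let $Q$ be the quantile function of $\nu$, and put
$$\Lambda(p):=\int_{1-p}^1Q(u)\,du,\qquad \Delta_\nu(\varepsilon):=\varepsilon+\int_0^\varepsilon(\mathbb Ea-Q(u))\,du .$$
Then $\varepsilon\le\Delta_\nu(\varepsilon)\to0$, and $\Delta_\nu(\varepsilon)=O(\varepsilon)$ iff $a$ is essentially bounded below. Since $A_\nu(\eta)=\int_0^1[Q(u)-\eta]_+\,du$, we have
$$\Lambda(p)\le p\eta+A_\nu(\eta),\quad\text{with equality if }0<p<1\text{ and }\eta=Q(1-p).\tag{4}$$

Consider a random variable with real values $v_l$ and probabilities $\pi_l$, $l=1,\dots,L$, and write $\pi_J:=\sum_{l\in J}\pi_l$. It dominates $a$ provided that
$$\sum_{l\in J}\pi_lv_l\le\Lambda(\pi_J)\qquad\forall J\subseteq\{1,\dots,L\}.\tag{5}$$
To see this, take $J=\{l:v_l>\eta\}$ and apply (4). This is the familiar quantile description of dominance, cf. [18].

**Proposition 2.4** *Assume (A1) and (A2), and let $\mu$ have finite support. Then $e(\varepsilon)=O(\Delta_\nu(\varepsilon))$. In particular, $e(\varepsilon)=O(\varepsilon)$ if the benchmark is bounded below.*

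**Proof:** Let $\mu$ have atoms $z_l$ with probabilities $\pi_l>0$. Put
$$\underline\pi:=\min_l\pi_l,\qquad M:=1+\Lambda(\underline\pi)/\underline\pi,\qquad\delta:=\int_0^\varepsilon(1+M-Q(u))\,du.$$
The quotient $\Lambda(p)/p$ is nonincreasing. Therefore $\mathbb Ea\le M-1$ and
$$Q(1-p)\le\Lambda(p)/p\le M-1\qquad\text{for }\underline\pi\le p<1.$$
Take $\varepsilon>0$ so small that $Q(\varepsilon)\le M$ and $\delta<\underline\pi$. Then
$$\varepsilon\le\delta=\Delta_\nu(\varepsilon)+(M-\mathbb Ea)\varepsilon\le(1+M-\mathbb Ea)\Delta_\nu(\varepsilon).$$

Let $x\in C^\varepsilon$ and $v_l:=\min\{f_\varepsilon(x,z_l),M\}$. For nonempty $J$, $p:=\pi_J$ and $\eta\le M$, inequality (3) yields
$$\sum_{l\in J}\pi_lv_l\le p\eta+A_\nu(\eta)+\varepsilon(1+M-\eta).$$
If $p<1$, choose $\eta=Q(1-p)$. Since $1-p\ge\underline\pi>\varepsilon$, the right-hand side is at most $\Lambda(p)+\delta$ by (4). If $p=1$, choose $\eta=Q(\varepsilon)$. The right-hand side then equals
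$$\int_\varepsilon^1Q(u)\,du+\varepsilon(1+M)=\Lambda(1)+\delta.$$
Consequently,
$$\sum_{l\in J}\pi_lv_l\le\Lambda(\pi_J)+\delta\qquad\forall J.\tag{6}$$
For singletons this gives $v_l\le M-1+\delta/\underline\pi<M$. So the truncation is inactive, and $v_l=f_\varepsilon(x,z_l)$.

By Lemma 2.1 there are $y_l\in Y$, bounded uniformly in $x$ and $\varepsilon$, such that
$$c^\top x+q^\top y_l=v_l,\qquad\|Tx+Wy_l-h-Hz_l\|\le\|H\|\varepsilon.$$
Thus $(x,y_1,\dots,y_L)$ meets the integer requirements of the system
$$x\in X,\quad y_l\in Y,\quad Tx+Wy_l=h+Hz_l\ \ \forall l,\quad \sum_{l\in J}\pi_l(c^\top x+q^\top y_l)\le\Lambda(\pi_J)\ \ \forall J,\tag{7}$$
and violates its linear constraints by at most $\max\{1,\|H\|\}\,\delta$. By (5), every exact solution of (7) has its $x$-part in $C(\mu,\nu)$.

Fix the integer components of our approximate solution. Only finitely many values occur, and each turns (7) into a linear system independent of $\varepsilon$. If that system is inconsistent, its least possible violation is positive, being the attained optimal value of a linear program. Such a system cannot occur for small $\varepsilon$. If it is consistent, Hoffman's theorem [11] bounds the distance to its solution set by a constant times the largest violation. Taking the largest of these finitely many constants gives $\operatorname{dist}(x,C(\mu,\nu))=O(\delta)$, uniformly in $x\in C^\varepsilon$. $\square$

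The last step is Robinson's argument for polyhedral multifunctions [19]. The mapping $C$ is not polyhedral, since atoms may split and probabilities may change. Inequality (6) is what makes that argument applicable.

Finite support is also necessary for a rate to hold universally. By a *modulus* we mean a nondecreasing function $\chi:(0,1]\to(0,\infty)$ with $\chi(0+)=0$.

**Proposition 2.5** *Let $\mu\in\mathcal P_1(\mathbb R^s)$ have infinite support. Then there is a model with $m=1$ and complete recourse that has the following property. For every modulus $\chi$ there exist a nonnegative benchmark with $C(\mu,\nu)\ne\emptyset$, positive numbers $\theta_n\to0$, measures $\mu_n\in\mathcal P_1(\mathbb R^s)$ and points $x_n\in C(\mu_n,\nu)$ such that*
$$\sup_{E\text{ Borel}}|\mu_n[E]-\mu[E]|\le\theta_n,\qquad\frac{\operatorname{dist}(x_n,C(\mu,\nu))}{\chi(\theta_n)}\longrightarrow\infty .$$
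*If $\mu$ has bounded support, the benchmark can be chosen bounded.*

**Proof:** Suppose first that the support is unbounded. Take $X=[0,1]$ and the simple recourse function $f(x,z)=x+\xi$, where $\xi:=\|z\|_1$. Define
$$\theta(t):=\mu[\xi>t]>0,\qquad k(t):=\min\{1,\sqrt{\chi(\theta(t))}\},\qquad a:=\xi+k(\xi).$$
The function $k$ is nonincreasing and tends to zero. Clearly $0\in C(\mu,\nu)$. For $x>0$, choose $\eta\ge1$ with $k(\eta-1)<x$. Then $[a-\eta]_+\le[x+\xi-\eta]_+$ everywhere, with strict inequality on $\{\xi>\eta\}$. Hence $C(\mu,\nu)=\{0\}$.

Let $\mu_n$ be the distribution of $z\mathbf 1_{\{\xi\le n\}}$, and put $\theta_n:=\theta(n)$ and $x_n:=k(n)$. Since $x_n+\xi\mathbf 1_{\{\xi\le n\}}\le a$ pointwise, $x_n\in C(\mu_n,\nu)$. Moreover $x_n/\chi(\theta_n)\to\infty$.

Now let the support be bounded. Its projection onto some coordinate has an accumulation point, which is approached from at least one side. Translating, reflecting and scaling this coordinate gives an affine function $\zeta=\zeta(z)$ with the following properties: $|\zeta|\le1/4$ on the support, $\zeta(z^0)=0$ at some point $z^0$ of the support, and
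$$p(r):=\mu[0<\zeta<r]>0\qquad\forall r>0.$$
The function $p$ is nondecreasing and lower semicontinuous, with $p(0)=p(0+)=0$. Take
$$X=[0,1/4],\qquad f(x,z)=-x+\lceil\zeta\rceil+\lceil x-\zeta\rceil.$$
This is a model with complete recourse, because
$$\lceil t\rceil=\min\{y_1-y_2:\ y_1-y_2-y_3=t,\ y\in\mathbb Z_+^2\times\mathbb R_+\}.$$
On the support of $\mu$ we have $f=2-x$ if $0<\zeta<x$, and $f\le1$ otherwise.

Let $B:[0,1]\to\mathbb R$ be convex, nondecreasing and 1-Lipschitz, with $B(0)=0$. Let $b\in[0,1]$ have the right derivative of $B$ as its distribution function on $[0,1)$. The benchmark $a:=2-b$ then satisfies $A_\nu(2-\beta)=B(\beta)$ for $\beta\in[0,1]$.

Only the thresholds $\eta\in[1,2]$ matter in (2). Above $2$ both sides vanish. Below $1$ the function $A_\nu$ has slope $-1$, while the left-hand side is 1-Lipschitz. Hence, for $\mu^\theta:=(1-\theta)\mu+\theta\delta_{z^0}$ with $0\le\theta<1$,
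$$x\in C(\mu^\theta,\nu)\iff(1-\theta)\,p(x)[\beta-x]_+\le B(\beta)\quad\forall\beta\in[0,1].\tag{8}$$
The violation
$$V(x,B):=\max_{\beta\in[0,1]}\big(p(x)[\beta-x]_+-B(\beta)\big)$$
is lower semicontinuous in $x$ and 1-Lipschitz in $B$ for the supremum norm.

We construct $B$ inductively, starting from $B_0:=0$, $r_0:=1/4$, $\tau_0:=1$. Suppose we have $r_{n-1},\tau_{n-1}>0$ and a function $B_{n-1}$ of the above kind that vanishes on $[0,r_{n-1}]$. Choose $r_n\in(0,r_{n-1}/4)$ with
$$p(r_n)<\min\{\tau_{n-1},\ p(r_{n-1}/4)/2\}.$$
For $0\le\lambda\le p(r_n)$ put
$$B^\lambda(\beta):=\max\{B_{n-1}(\beta),\lambda[\beta-r_n]_+\},\qquad I_n:=[r_n/2,\,r_{n-1}/2].$$
We claim that
$$x\in I_n,\ \ V(x,B^\lambda)\le0\quad\Longrightarrow\quad r_n\le x\le r_{n-1}/4.\tag{9}$$
Indeed, $x<r_n$ is excluded by $\beta=r_n$, where $B^\lambda$ vanishes. The case $x>r_{n-1}/4$ is excluded by $\beta=r_{n-1}$, since
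$$p(x)(r_{n-1}-x)\ge p(r_{n-1}/4)\,r_{n-1}/2>p(r_n)\,r_{n-1}\ge B^\lambda(r_{n-1}).$$

The pairs $(x,\lambda)\in I_n\times[0,p(r_n)]$ with $V(x,B^\lambda)\le0$ form a compact set. It contains $(r_n,p(r_n))$. It contains no pair with $\lambda=0$, as $\beta=r_{n-1}$ shows. Let $(x_n,\lambda_n)$ be a member with least $\lambda$. Choose $\theta_n\in(0,1/n)$ with $\chi(\theta_n)\le r_n/(2n)$, and put
$$B_n:=B^{(1-\theta_n)\lambda_n},\qquad\tau_n:=\min_{x\in I_n}V(x,B_n).$$
Minimality of $\lambda_n$ and lower semicontinuity give $\tau_n>0$. This completes the induction step.

Let $B:=\sup_nB_n$, which is again of the above kind, and let $\nu$ be the corresponding benchmark distribution. Then $0\in C(\mu,\nu)$. All lines added after step $n$ have slope at most $p(r_{n+1})$, so
$$B\le B_n+p(r_{n+1})<B_n+\tau_n.$$
Thus $C(\mu,\nu)$ does not meet $I_n$, and (9) yields
$$\operatorname{dist}(x_n,C(\mu,\nu))\ge r_n/2\ge n\chi(\theta_n).$$
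On the other hand, $B\ge B_n\ge(1-\theta_n)B^{\lambda_n}$ for the function $B^{\lambda_n}$ of step $n$. By (8), $x_n\in C(\mu^{\theta_n},\nu)$. Taking $\mu_n:=\mu^{\theta_n}$ finishes the proof. $\square$

Since the total variation distance bounds $\rho$, the last two propositions give the announced dichotomy.

**Corollary 2.6** *For $\mu\in\mathcal P_1(\mathbb R^s)$ the following are equivalent.*

*(i) $\mu$ has finite support.*

*(ii) $e(\varepsilon)=O(\varepsilon)$ for every model and every benchmark bounded below.*

*(iii) There is a modulus $\chi$ such that $e(\varepsilon)=O(\chi(\varepsilon))$ for every model and every benchmark bounded below.*

For continuous data, a rate valid in all models therefore requires a restriction on the benchmark. We now describe a class of pairs $(\mu,\nu)$ for which rates exist.

A finite family of hyperplanes divides a compact box into *cells*. These are the nonempty sets of points having the same position (on it, or on a given side) relative to each hyperplane. A real function on the box is *piecewise analytic* if, for some such family, it agrees on each cell with a function analytic near the closure of that cell. It is *piecewise polynomial of degree $D$* if these functions can be taken as polynomials of degree at most $D$. Continuity is not required. Both classes are preserved by sums, products and affine substitutions.

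A probability measure is *piecewise analytic* if it is a finite sum of point masses and of affine images of measures $\varrho(t)\,dt$ on cubes $[0,1]^k$, with $\varrho\ge0$ piecewise analytic. It is *piecewise polynomial of order $d$* if each such $\varrho$ is piecewise polynomial of degree $d-k\ge0$. All these measures have compact support. Histograms and uniform distributions on polytopes in $\mathbb R^s$ have order $s$. Normal distributions truncated to polytopes are piecewise analytic.

**Lemma 2.7** *Let $G(w,t)$ be piecewise analytic on $\mathbb B\times[\alpha,\beta]$, where $\mathbb B$ is a box and $\alpha<\beta$. Then $\mathbb B$ can be divided into cells $P$, each having affine functions $t_0,\dots,t_N$ with $\alpha=t_0<\dots<t_N=\beta$ on $P$, such that $G$ agrees on each band*
$$\{(w,t):\ w\in P,\ t_{i-1}(w)<t<t_i(w)\}$$
*with a function $G_i$ analytic near the closure of the band. Moreover, $w\mapsto\int_\alpha^\beta G(w,t)\,dt$ is piecewise analytic. If $G$ is piecewise polynomial of degree $D$, the $G_i$ can be taken as polynomials of degree at most $D$, and the integral is piecewise polynomial of degree $D+1$.*

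**Proof:** Add $t=\alpha$ and $t=\beta$ to the hyperplanes belonging to $G$. Those involving $t$ are graphs of affine functions of $w$. Divide $\mathbb B$ by the remaining hyperplanes and by the hyperplanes on which two of these functions coincide. On each cell the order of the functions is constant. So each band between consecutive ones lies in a single cell of $G$, which supplies $G_i$. The integral over the band is
$$(t_i(w)-t_{i-1}(w))\int_0^1G_i\big(w,(1-\tau)t_{i-1}(w)+\tau t_i(w)\big)\,d\tau,$$
which is analytic near the closure of $P$. In the polynomial case, evaluate an antiderivative of $G_i$ at the affine limits. $\square$

We shall use the gradient inequality of Łojasiewicz [15]. If $R$ is analytic near a zero $w_0$, there are $c_0>0$ and $\gamma\in(0,1)$ with
$$\|\nabla R(w)\|_2\ge c_0|R(w)|^{1-\gamma}\quad\text{for }w\text{ near }w_0.\tag{10}$$
For a polynomial in $n$ variables of degree at most $D+1$, $D\ge1$, D'Acunto and Kurdyka [3] show that $1/\gamma=(D+1)(3D)^{n-1}$ is admissible. Hence so is $\gamma=(3D)^{-n}$.

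The next lemma follows the method of Li, Mordukhovich, Nghia and Pham [13]. We include the proof because we need an exponent independent of the number of functions.

**Lemma 2.8** *Let $g_1,\dots,g_N$ be analytic near $\{\bar x\}\times[0,1]\subset\mathbb R^m\times\mathbb R$. Put $\psi(x):=\max_i\max_{\tau\in[0,1]}g_i(x,\tau)$ and assume $\psi(\bar x)\le0$. Then there are $K,\gamma>0$ such that*
$$\operatorname{dist}(x,\{\psi\le0\})\le K[\psi(x)]_+^\gamma\quad\text{for }x\text{ near }\bar x.$$
*For polynomials of degree at most $D$, $D\ge1$, one may take $\gamma=(3D)^{-(3m+1)}$.*

**Proof:** Add the functions $g_i(x,0)$ and $g_i(x,1)$, regarded as constant in $\tau$, to the family. Every maximizing pair $(i,\tau)$ can then be replaced by one with the same $x$-gradient and with $\partial_\tau g_i(x,\tau)=0$. For each index tuple $(i_0,\dots,i_m)$ define
$$R(x,\lambda,\tau):=g_{i_0}(x,\tau_0)+\sum_{j=1}^m\lambda_j\big(g_{i_j}(x,\tau_j)-g_{i_0}(x,\tau_0)\big).$$
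These finitely many functions have $3m+1$ variables and, in the polynomial case, degree at most $D+1$.

Let $U$ be a small closed ball around $\bar x$. Cover the zeros of each $R$ in $U\times[0,1]^{2m+1}$ by finitely many neighbourhoods on which (10) holds. This gives common constants $c_0,\gamma,\delta>0$ such that (10) holds on $U\times[0,1]^{2m+1}$ wherever $|R|\le\delta$. In the polynomial case $\gamma$ has the stated value. Shrink $U$ so that $\psi\le\delta$ on $U$.

Let $x\in U$ with $\psi(x)>0$. Let $v$ be the shortest vector in the convex hull of the $x$-gradients at maximizing pairs. By Carathéodory's theorem, $v=\nabla_xR(x,\lambda,\tau)$ for some $R$, at a point where $R=\psi(x)$, $\nabla_\lambda R=0$ and $\nabla_\tau R=0$. Hence $\|v\|_2\ge c_0\psi(x)^{1-\gamma}$.

By Danskin's theorem [4], the directional derivative of $\psi$ is the largest of those of the maximizing functions. In the direction $-v/\|v\|_2$ it is therefore at most $-\|v\|_2$, and that of $\psi^\gamma$ is at most $-\gamma c_0$.

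Given $x$ near $\bar x$, let $x^*$ minimize
$$x'\mapsto[\psi(x')]_+^\gamma+\tfrac12\gamma c_0\|x'-x\|_2$$
over $U$. Comparison with $x'=x$ gives $\|x^*-x\|_2\le2(\gamma c_0)^{-1}[\psi(x)]_+^\gamma$. So $x^*$ is interior to $U$ when $x$ is close to $\bar x$. If $\psi(x^*)>0$, the direction just found would decrease the objective. Thus $\psi(x^*)\le0$. $\square$

**Proposition 2.9** *Assume (A1) and (A2), and let $\mu$ and $\nu$ be piecewise analytic. Then $e(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma>0$. If both are piecewise polynomial of order $d$, this holds with*
$$\gamma=(6d+6)^{-(3m+1)}.$$

**Proof:** Choose a box $\mathbb B\supseteq X$ and numbers $\alpha<\beta$ with $\nu[[\alpha,\beta]]=1$. Put $M:=\beta+1$. For $w=(x,\varepsilon)\in\mathbb B\times[0,1]$ and $\eta\in[\alpha,\beta]$ define
$$G(w,\eta):=\int\big[\min\{f_\varepsilon(x,z),M\}-\eta\big]_+\,\mu(dz)-A_\nu(\eta).$$
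By Lemma 2.1 and Fatou's lemma, $G$ is lower semicontinuous. By (3), with $K:=1+M-\alpha$,
$$x\in C^\varepsilon\quad\Longrightarrow\quad G(x,\varepsilon,\cdot)\le K\varepsilon\ \text{ on }[\alpha,\beta].\tag{11}$$
Furthermore,
$$x\in X,\ \ G(x,0,\cdot)\le0\ \text{ on }[\alpha,\beta]\quad\Longrightarrow\quad x\in C(\mu,\nu).\tag{12}$$
Indeed, $\eta=\beta$ forces $f(x,\cdot)\le\beta$ almost surely. The truncation is then void, and (2) holds for all $\eta\ge\alpha$. It extends to $\eta<\alpha$, where $A_\nu$ has slope $-1$.

By Lemma 2.1 the integrand is piecewise affine in $(x,\varepsilon,\eta,z)$ on every box. For each summand of $\mu$, substitute the affine parametrization, multiply by $\varrho$, and apply Lemma 2.7 $k$ times. Treat $A_\nu$ in the same way. This shows that $G$ is piecewise analytic. In the polynomial case its degree is $1+(d-k)+k=d+1$.

Now apply Lemma 2.7 to $G$ with $t=\eta$. Refine the resulting cells so that each lies in $X\times[0,1]$ or is disjoint from it. This is possible because $X$ is a finite union of polytopes.

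Suppose the assertion fails. Put $\gamma_n:=1/n$ in the analytic case and $\gamma_n:=(6d+6)^{-(3m+1)}$ in the polynomial case. Then there are positive $\varepsilon_n\to0$ and $x_n\in C^{\varepsilon_n}$ with
$$\operatorname{dist}(x_n,C(\mu,\nu))>n\,\varepsilon_n^{\gamma_n}.\tag{13}$$
Along a subsequence, $x_n\to\bar x$ and all $(x_n,\varepsilon_n)$ lie in one cell $P$. Its closure is a polytope $\bar P=\{w:\ell_j(w)\le0\ \forall j\}$, with affine $\ell_j$, and is contained in $X\times[0,1]$. With the functions $t_i$ and $G_i$ belonging to $P$, put
$$\eta_i(w,\tau):=(1-\tau)t_{i-1}(w)+\tau t_i(w),\qquad g_i(w,\tau):=G_i(w,\eta_i(w,\tau)).$$
The $g_i$ are analytic near $\bar P\times[0,1]$. In the polynomial case they have degree at most $2d+2$.

On $P\times(0,1)$ we have $g_i(w,\tau)=G(w,\eta_i(w,\tau))$. Lower semicontinuity of $G$ therefore gives
$$G(w,\eta_i(w,\tau))\le g_i(w,\tau)\qquad\text{on }\bar P\times[0,1].\tag{14}$$
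For $x$ near $\bar x$ define
$$\psi(x):=\max\Big\{\max_j\ell_j(x,0),\ \max_i\max_{\tau\in[0,1]}g_i(x,0,\tau)\Big\}.$$
If $\psi(x)\le0$, then $(x,0)\in\bar P$, and the values $\eta_i(x,0,\tau)$ cover $[\alpha,\beta]$. So (14) and (12) give $x\in C(\mu,\nu)$.

By (11) and continuity in $\tau$, we have $g_i(x_n,\varepsilon_n,\tau)\le K\varepsilon_n$ for all $\tau\in[0,1]$. Also $\ell_j(x_n,\varepsilon_n)\le0$. These functions are Lipschitz near $(\bar x,0)$, uniformly in $\tau$. Hence $\psi(x_n)\le K'\varepsilon_n$ for some $K'$, and $\psi(\bar x)\le0$.

Lemma 2.8 now yields $\operatorname{dist}(x_n,C(\mu,\nu))\le K''\varepsilon_n^{\gamma'}$ for large $n$, with some $K'',\gamma'>0$. In the polynomial case $\gamma'=(6d+6)^{-(3m+1)}$. In both cases this contradicts (13). $\square$

**Remark 2.10** (About optimal values.) Let $\varphi(\mu,\nu)$ be the optimal value of (1), and let $g$ have Lipschitz constant $K_g$ on $X$. If $\rho(\mu,\mu')\le\varepsilon$, $\sigma(\nu',\nu)\le\varepsilon$ and $e(\varepsilon)<\infty$, then
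$$\varphi(\mu',\nu')\ge\varphi(\mu,\nu)-K_g\,e(\varepsilon).$$
Propositions 2.4 and 2.9 thus supply rates for the lower semicontinuity of $\varphi$ noted in [9].

**Remark 2.11** (About Wasserstein distances.) Markov's inequality gives $\rho\le\mathcal W_p^{p/(p+1)}$ for $1\le p<\infty$. For finitely supported $\mu$ and a fixed benchmark bounded below, $C$ is therefore upper Hölder at $\mu$ in $\mathcal W_p$ with exponent $p/(p+1)$. Section 4.1 shows that this exponent is optimal.

**Remark 2.12** (About unbounded $X$.) Without (A2), Propositions 2.4 and 2.9 apply to the intersection of $X$ with any box. They then hold with the supremum in $e(\varepsilon)$ restricted to that box.

## 3 Approximation

Replacing $\mu$ by a nearby discrete measure may destroy feasibility. This can be avoided by letting each scenario move within a small box.

Let $\mu$ and $\nu$ have compact support, and fix $\varepsilon>0$. Up to a null set, partition the support of $\mu$ into Borel sets $Z_1,\dots,Z_L$ with $\pi_l:=\mu[Z_l]>0$, each contained in a ball of radius $\varepsilon$ around a point $z_l$. Let $\hat\nu$ be the distribution of $\varepsilon\lceil a/\varepsilon\rceil$, with atoms $a_1<\dots<a_K$. Consider the following variant of the mixed-integer linear system in [9]:
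$$\begin{aligned}
&Tx+Wy_l=h+H(z_l+u_l),\qquad\|u_l\|\le\varepsilon&&\forall l,\\
&c^\top x+q^\top y_l-a_k\le v_{lk}&&\forall l\ \forall k,\\
&\textstyle\sum_l\pi_lv_{lk}\le A_{\hat\nu}(a_k)&&\forall k,\\
&x\in X,\quad y_l\in Y,\quad v_{lk}\ge0&&\forall l\ \forall k.
\end{aligned}\tag{15}$$
Let $\hat C_\varepsilon$ be the projection of its solution set onto $x$.

**Proposition 3.1** *Assume (A1) and (A2), and let $\mu,\nu$ have compact support. Then*
$$C(\mu,\nu)\subseteq\hat C_\varepsilon\subseteq C^{2\varepsilon}.$$
*If $C(\mu,\nu)\ne\emptyset$, the Hausdorff distance between $\hat C_\varepsilon$ and $C(\mu,\nu)$ therefore tends to zero. For piecewise analytic $\mu,\nu$ it is $O(\varepsilon^\gamma)$, with $\gamma$ as in Proposition 2.9.*

**Proof:** Note that $A_\nu\le A_{\hat\nu}\le A_\nu+\varepsilon$. Let $x\in C(\mu,\nu)$. Then $f(x,\cdot)$ is finite almost surely, and $f_\varepsilon(x,z_l)\le f(x,z)$ on $Z_l$. Choose $(u_l,y_l)$ attaining $f_\varepsilon(x,z_l)$ and put $v_{lk}:=[f_\varepsilon(x,z_l)-a_k]_+$. This solves (15).

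Conversely, take a solution of (15) and put $\mu':=\sum_l\pi_l\delta_{z_l+u_l}$. Then $\rho(\mu,\mu')\le2\varepsilon$. The function $F(\eta):=\int[f(x,z)-\eta]_+\,\mu'(dz)$ satisfies $F(a_k)\le A_{\hat\nu}(a_k)$ for all $k$. As in [9], this implies $F\le A_{\hat\nu}$ everywhere. Between consecutive atoms, $F$ is convex and $A_{\hat\nu}$ is affine. To the right of $a_K$ both vanish. To the left of $a_1$, $F$ is 1-Lipschitz and $A_{\hat\nu}$ has slope $-1$.

Hence $x\in C(\mu',\hat\nu)\subseteq C^{2\varepsilon}$. The remaining assertions follow from Propositions 2.3 and 2.9. $\square$

The $u_l$ are continuous second-stage variables, so (15) retains the scenario structure exploited by the decomposition algorithm of [9]. If (1) is feasible and $g$ is linear, minimizing $g$ over (15) gives a lower bound for (1) with error at most $K_g\,e(2\varepsilon)$. The minimizer itself need not be feasible for (1).

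## 4 Examples

All models below have complete recourse, and only $\mu$ is perturbed. We repeatedly use one consequence of convexity: a random variable with values in $[\alpha,\beta]$ dominates the two-point variable on $\{\alpha,\beta\}$ with the same mean. Conversely, dominance always implies the inequality between the means.

### 4.1 Discrete Data

*The rate in Proposition 2.4 is sharp for every benchmark.* Let $f(x,z)=x+z$, $X=[\mathbb Ea-1,\mathbb Ea+1]$ and $\mu=\delta_0$. Then $C(\mu,\nu)=[\mathbb Ea-1,\mathbb Ea]$.

Let $\varepsilon$ be small. The measure $\delta_{-\varepsilon}$ makes $\mathbb Ea+\varepsilon$ feasible. By (5), the measure $(1-\varepsilon)\delta_0+\varepsilon\delta_{-N}$, with $N$ large enough, makes
$$x=\frac{\Lambda(1-\varepsilon)}{1-\varepsilon}=\mathbb Ea+\frac1{1-\varepsilon}\int_0^\varepsilon(\mathbb Ea-Q(u))\,du$$
feasible. Hence $e(\varepsilon)\ge\Delta_\nu(\varepsilon)/2$.

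*The exponent in Remark 2.11 is sharp.* Let $f(x,z)=x+\lceil z+x\rceil$, $X=[0,1/2]$ and $\mu=\delta_0$, and let $a$ be uniform on $\{0,2\}$. Comparing means gives $C(\mu,\nu)=\{0\}$. For $x>0$ put $\mu':=(1-x)\delta_0+x\delta_{-x}$. Under $\mu'$ the cost lies in $[0,2]$ and has mean $1$, so $x\in C(\mu',\nu)$. Since $\mathcal W_p(\mu,\mu')=x^{(p+1)/p}$, no larger exponent is possible.

With the benchmark $a\equiv0$, the same model has $C(\delta_0,\nu)=\{0\}$ and $C(\delta_t,\nu)=\emptyset$ for all $t>0$. So our estimates have no two-sided version without further assumptions.

### 4.2 Continuous Data

*The exponent in Proposition 2.9 must decay exponentially in $m$.* We embed the classical chain of inequalities from the theory of Łojasiewicz exponents, cf. [12], into one dominance constraint. Let $d\ge1$, $X=[0,1]^m$, $x_0:=0$, and take the simple recourse function
$$f(x,z)=z_0+\sum_{j=1}^m\big([z_j+x_j]_++[z_{m+j}-x_{j-1}]_+\big).$$
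Let $\zeta$ have density $d\,t^{d-1}$ on $[0,1]$. The measure $\mu$ is the equally weighted mixture of $m$ regimes. In regime $j$,
$$z_0=-2j-1,\quad z_j=-\zeta,\quad z_{m+j}=1,\qquad z_i=-1,\quad z_{m+i}=0\quad(1\le i\le m,\ i\ne j).$$
The cost in that regime is $-2j+\xi_j$, where
$$\xi_j:=[x_j-\zeta]_+-x_{j-1}\in[-1,1],\qquad\mathbb E\xi_j=\frac{x_j^{d+1}}{d+1}-x_{j-1}.$$
Let $\nu$ be the equally weighted mixture of the uniform distributions on $\{-2j-1,-2j+1\}$, $j=1,\dots,m$. Both measures are piecewise polynomial of order $d$.

At $\eta=-2k-1$, the constraint in (2) reads $\sum_{j\le k}\mathbb E\xi_j\le0$. Induction on $k$ forces $x=0$, and this point is feasible. Thus $C(\mu,\nu)=\{0\}$.

For $t\in(0,1]$ put
$$x_m:=t,\qquad x_{j-1}:=\frac{x_j^{d+1}}{d+1}\quad(j=m,\dots,2),\qquad\varepsilon:=\frac{x_1^{d+1}}{d+1}\le t^{(d+1)^m}.$$
Lower $z_0$ by $\varepsilon$ in regime $1$. This perturbation has Prokhorov size at most $\varepsilon$. Afterwards the cost in each regime $j$ has mean $-2j$ and lies in $[-2j-1,-2j+1]$, so $x$ is feasible. Therefore
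$$e(\varepsilon)\ge t\ge\varepsilon^{(d+1)^{-m}}.$$

Let $\gamma^*(m,d)$ be the supremum of the exponents valid for all models with $m$ first-stage variables and all piecewise polynomial pairs of order $d$. We have shown
$$(6d+6)^{-(3m+1)}\le\gamma^*(m,d)\le(d+1)^{-m}.$$
Thus $\log(1/\gamma^*)$ has exact order $m\log(d+1)$. We do not determine $\gamma^*$ itself.

*Analyticity cannot be weakened to smoothness.* We use the usual flat function, cf. [13], Example 1.1. Let $\phi(x):=\exp(-1/x)$ for $x>0$ and $\phi(0):=0$. Take $X=[0,1/4]$ and $f(x,z)=x+\lceil z-x\rceil$. Choose $\mu$ with a $C^\infty$ density that is supported in $[-1/2,1/2]$, equals $1-\phi'$ on $X$, and satisfies $\mu[z>0]=1/2$. Let $a$ take values in $\{0,2\}$ and have mean $1/2$.

The cost lies in $[0,2]$ and has mean $1/2+\phi(x)$, so $C(\mu,\nu)=\{0\}$. Moving mass $\phi(x)$ from $\{z>x\}$ to $0$ makes $x$ feasible. Hence $e(\varepsilon)\ge1/\log(1/\varepsilon)$ for small $\varepsilon$, and no Hölder estimate holds.
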